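# When Is a Gaussian Denoiser a Bregman Proximal Operator? A Classification for Convergent Bregman Plug-and-Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Bregman plug-and-play methods for nonconvex problems requires the denoiser to be a proximal operator in the geometry of the kernel. It has been proposed that one Gaussian denoiser can serve many kernels without retraining. We determine exactly when this is so. For any prior and any real analytic Legendre kernel with positive definite Hessian, the Gaussian posterior mean is a Bregman proximal operator either at every noise level or only on a discrete set of levels. The first case occurs if and only if the prior and the kernel split along a common orthogonal decomposition into Euclidean, scalar, radial and white Gaussian blocks. No moment, density or tail condition is imposed on the prior. We also prove that the proximal property is necessary for convergence: any continuous denoiser without it makes the inertial Bregman difference-of-convex algorithm cycle on some admissible data term. For phase retrieval with the quartic kernel, we obtain cycles with the actual data term and an exact Gaussian denoiser.

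## 1 Introduction

This paper concerns plug-and-play (PnP) methods for the difference-of-convex (DC) problem
$$\min_x\ f_1(x)-f_2(x)+g(x),\tag{1}$$
in which the convex functions $f_1,f_2$ form the data term and $g$ encodes an image prior. When $\nabla f_1$ is not Lipschitz, steps are measured by the Bregman distance $D_h$ of a kernel $h$ adapted to $f_1$. Chow et al. (2024) solve (1) by an inertial Bregman proximal DC algorithm (iBPDCA) and then replace its proximal step by a denoiser $\mathcal D$. The resulting method, PnP-iBPDCA, is
$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\mathcal D\circ\nabla h^*\big(\nabla h(y^k)-\lambda(\nabla f_1(y^k)-\xi^k)\big),\tag{2}$$
with $\xi^k\in\partial f_2(x^k)$. Its analysis requires $\mathcal D$ to be a Bregman proximal operator for $h$.

Hurault et al. (2023) approach this requirement by training a denoiser for the kernel at hand. Chow et al. propose to reuse a single Gaussian denoiser, and leave the case of generic kernels open. Their two applications show what is at stake.

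**Rician noise removal.** Here $h=\frac12\|\cdot\|^2$. The posterior mean under white Gaussian noise is a Euclidean proximal operator whatever the prior (Gribonval, 2011; Gribonval and Nikolova, 2021). An ideal Gaussian denoiser therefore meets the requirement automatically.

**Phase retrieval.** Here $\mathcal K\in\mathbb C^{m\times n}$, $d\in\mathbb R^m_+$, and
$$f_1=\tfrac14\big\||\mathcal Kx|^2\big\|^2+\tfrac14\|d\|^2,\qquad f_2=\tfrac12\big\langle d,|\mathcal Kx|^2\big\rangle,\qquad h=\tfrac14\|x\|^4+\tfrac12\|x\|^2.\tag{3}$$
The argument of Chow et al. starts from a function whose gradient is $\nabla^2h(y)\mathcal D(y)$. If $\mathcal D$ has a symmetric Jacobian, such a function exists only when that Jacobian commutes with $\nabla^2h$. For an ideal denoiser, the Jacobian is a multiple of the posterior covariance.

The proposal thus leads to a rigidity problem with two unknowns, the prior and the kernel. Even if the standard kernels fail, one might hope to design or learn a kernel that suits the prior. We show that this is possible only in four elementary situations and their products.

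**Contributions.**

- We classify the pairs of a prior and an analytic kernel for which the Gaussian denoisers are Bregman proximal operators on a non-discrete set of noise levels (Theorem 12). The prior must have independent orthogonal blocks, and the kernel must be a sum over the same blocks. On each block, the kernel is Euclidean, or the block is a line, or both objects are radial, or the prior is white Gaussian. A prior that is neither a product nor spherically symmetric admits only the Euclidean geometry.

- We prove a converse to the convergence theory (Theorem 16). If the kernel is strongly convex and a continuous denoiser is not proximal, then (2) cycles on some analytic, coercive, admissible data term. This happens from an open set of starting points and for every permitted choice of inertia.

- For the quartic kernel, a gradient step denoiser can be proximal only if it rescales the whole image and adds a constant (Proposition 18). The convergence guarantee stated by Chow et al. for phase retrieval therefore covers no other denoiser. Moreover, every instance of (3) with four masks and at least 24 pixels cycles for some exact Gaussian denoiser (Theorem 19).

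**Organization.** Section 2 places the results in the literature. Section 3 develops the classification. Section 4 treats the iteration (2), Section 5 gives applications, and Section 6 concludes. Appendix A states the classical tools we use, and Appendix B contains the proofs deferred from Section 3.

## 2 Related Work

### 2.1 Bregman Difference-of-Convex Algorithms

Bauschke et al. (2017) replaced Lipschitz continuity of the gradient by convexity of $Lh-f_1$. Bolte et al. (2018) carried this to nonconvex problems and used the quartic kernel for phase retrieval. Takahashi et al. (2022) treated DC objectives, and Chow et al. (2024) added inertia for weakly convex $g$. Our results do not affect the theory of these methods when $g$ is given explicitly.

### 2.2 Plug-and-Play and Proximal Denoisers

PnP originates with Venkatakrishnan et al. (2013). In Euclidean geometry, convergence is known for posterior means (Xu et al., 2020) and for gradient step denoisers (Hurault et al., 2022a,b). Bregman versions are due to Al-Shabili et al. (2022) and Hurault et al. (2023).

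Gribonval and Nikolova (2020) characterize Bregman proximal operators through convex potentials. Lemma 3 below is a direct consequence of their work, and Jacobian symmetry was used as a test by Reehorst and Schniter (2019). Such criteria test a given map. They do not identify the priors and kernels that pass the test.

Two results are closer in spirit. Gribonval and Nikolova (2021) keep the Euclidean geometry, vary the noise, and exhibit priors whose posterior means are not proximal. Liu (2026) asks whether one Euclidean regularizer can serve several noise levels. We vary the geometry and let the regularizer depend freely on the noise level.

| Work | Kernel | Denoiser | Proximal property |
|---|---|---|---|
| Gribonval (2011) | Euclidean | Gaussian posterior mean | holds |
| Hurault et al. (2022b) | Euclidean | gradient step | sufficient condition |
| Hurault et al. (2023) | Legendre | trained for the kernel | sufficient condition |
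| Chow et al. (2024) | Legendre | Gaussian gradient step | assumes a potential exists |
| This paper | analytic Legendre | Gaussian posterior mean | all priors and kernels classified |

*Table 1: Results on the proximal property of denoisers.*

### 2.3 Rigidity Methods

Studying a probability law through the zeros of an entire transform goes back to Cramér (1936). The flat leaves in Lemma 7 come from Hartman and Nirenberg (1959). The eigenvalue identities in Appendix B.6 are standard for Codazzi tensors (Besse, 1987, Chapter 16). Lemma 15 uses the maximum cycle mean of max-plus algebra (Baccelli et al., 1992).

## 3 Classification of Compatible Priors and Kernels

### 3.1 Notations and Preliminaries

We write $[A,B]=AB-BA$, and $v\parallel w$ when $v,w$ are linearly dependent. We put $\partial_v=\sum_iv_i\partial_i$. The product $v\cdot w$ and the transpose are bilinear, also over $\mathbb C$. A prior is any Borel probability measure on $\mathbb R^n$.

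**Definition 1 (Kernel).** A kernel is a proper closed convex function $h$ with $\Omega=\operatorname{int}\operatorname{dom}h\neq\emptyset$ such that:

(i) $h$ is real analytic on $\Omega$, and $H:=\nabla^2h\succ0$ there;

(ii) $\|\nabla h(y)\|\to\infty$ whenever $y\in\Omega$ tends to a boundary point of $\Omega$.

Thus $h$ is of Legendre type, and $\nabla h$ is a diffeomorphism from $\Omega$ onto the convex set $\Omega^*=\operatorname{int}\operatorname{dom}h^*$, with inverse $\nabla h^*$ (Rockafellar, 1970, Theorem 26.5). The quartic, Burg, Shannon, Hellinger and log-determinant kernels all qualify. As usual, $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Definition 2 (Proximal denoiser).** A denoiser is a continuous map $\mathcal D:\Omega\to\Omega$. It is *$h$-proximal* if there is $\phi:\mathbb R^n\to(-\infty,\infty]$, finite on $\mathcal D(\Omega)$, such that
$$\mathcal D(y)\in\operatorname*{argmin}_x\{\phi(x)+D_h(x,y)\}\qquad\text{for all }y\in\Omega.$$

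A map $T$ is cyclically monotone if $\sum_{i=1}^N\langle T(z_i),z_{i+1}-z_i\rangle\le0$ whenever $z_{N+1}=z_1$. A $C^1$ map on an open convex set has this property exactly when its Jacobian is symmetric positive semidefinite (Rockafellar, 1970, Theorem 24.8; Gribonval and Nikolova, 2020, Theorems 1 and 2).

**Lemma 3 (Proximal criterion).** *A denoiser $\mathcal D$ is $h$-proximal if and only if $T=\mathcal D\circ\nabla h^*$ is cyclically monotone. If $\mathcal D$ is $C^1$ with symmetric Jacobian $J$, this holds if and only if $J\succeq0$ and $[J,H]=0$ on $\Omega$.*

*Proof.* Definition 2 says that $T(z)$ minimizes $\phi+h-\langle z,\cdot\rangle$. Comparing $T(z_{i+1})$ with $T(z_i)$ and summing over a cycle gives cyclic monotonicity. Conversely, a cyclically monotone $T$ satisfies $T(z)\in\partial\Phi(z)$ for a closed proper convex $\Phi$. Take $\phi=\Phi^*-h$ on $\mathcal D(\Omega)$ and $\phi=\infty$ elsewhere. The last assertion holds because the Jacobian of $T$ is $JH^{-1}$. ∎

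For a prior $\mu$ and a noise variance $t>0$, let $p_t$ be the density of $\mu*N(0,tI)$. Put $u_t=\log p_t$ and $A_t=\nabla^2u_t$. The *Gaussian denoiser* $\mathcal D_t$ is the posterior mean. Differentiation under the integral gives
$$\mathcal D_t(y)=y+t\nabla u_t(y),\qquad J_{\mathcal D_t}(y)=I+tA_t(y)=t^{-1}\operatorname{Cov}(X\mid Y=y)\succeq0,\tag{4}$$
and
$$2\,\partial_tu_t=\Delta u_t+\|\nabla u_t\|^2.\tag{5}$$
Define the set of compatible noise levels by
$$\mathcal N(\mu,h)=\{t>0:\ [A_t(y),H(y)]=0\text{ for all }y\in\Omega\}.$$
If $\mu(\Omega)=1$, then $\mathcal D_t$ takes values in $\Omega$. In that case Lemma 3 shows that **$\mathcal D_t$ is $h$-proximal exactly when $t\in\mathcal N(\mu,h)$**. We study $\mathcal N(\mu,h)$ for all priors, whether or not $\mu(\Omega)=1$.

### 3.2 The Four Types of Blocks

For an orthogonal decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_M$, let $y_j$ denote the component of $y$ in $V_j$.

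**Definition 4 (Split pair).** The pair $(\mu,h)$ *splits* if there is an orthogonal decomposition with
$$\mu=\mu_1\otimes\dots\otimes\mu_M,\qquad h(y)=\sum_jh_j(y_j)+\text{an affine function}\quad\text{on }\Omega,$$
in which each block has one of the following types.

- **(E)** Euclidean: $h_j=\frac c2\|\cdot\|^2$ for some $c>0$, and $\mu_j$ is arbitrary.
- **(S)** Scalar: $\dim V_j=1$, and $h_j,\mu_j$ are arbitrary.
- **(R)** Radial: for some $a\in V_j$, the function $h_j$ depends only on $\|y_j-a\|$, and $\mu_j$ is spherically symmetric about $a$.
- **(G)** White Gaussian: $\mu_j=N(a,sI)$ with $s\ge0$, and $h_j$ is arbitrary.

The decomposition can be read off from the kernel. For $c>0$ let
$$W_c=\bigcap_{y\in\Omega}\ker(H(y)-cI).$$
The nonzero spaces $W_c$ are mutually orthogonal, and we call them *Euclidean blocks*. The orthogonal complement of their sum is invariant under every $H(y)$. Decompose it orthogonally into minimal nonzero subspaces that are invariant under every $H(y)$, and call these *irreducible blocks*. From now on, $V_1,\dots,V_M$ are the blocks of both kinds.

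**Lemma 5 (Blocks of a kernel).** *There are kernels $h_j$ on $V_j$, with open domains $\Omega_j$, such that $\Omega=\prod_j\Omega_j$ and $h=\sum_jh_j(y_j)$ on $\Omega$.*

The proof is in Appendix B.1.

### 3.3 Rigidity of Compatible Pairs

We study the complex zeros of the noisy density. With $\mathbb H=\{t\in\mathbb C:\operatorname{Re}t>0\}$, let
$$Z(y,t)=\int\exp\Big(-\frac{(x-y)\cdot(x-y)}{2t}\Big)\,d\mu(x),\qquad(y,t)\in\mathbb C^n\times\mathbb H.$$
For real arguments, $Z=(2\pi t)^{n/2}p_t$. A *root* is a nonconstant holomorphic function $\tau:U'\to\mathbb H$ on a ball $U'\subset\mathbb C^n$ such that, near its graph,
$$Z(y,t)=(t-\tau(y))^\ell E(y,t)\tag{6}$$
with $\ell\ge1$ and $E$ holomorphic and free of zeros.

For a connected open set $U\subset\mathbb C^n$, let $\mathbb K(U)$ be the field of quotients of holomorphic functions on $U$. For each $t>0$, the entries of $A_t$ and $\nabla^3u_t$ belong to $\mathbb K(\mathbb C^n)$.

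The next four lemmas are proved in Appendices B.2–B.5.

**Lemma 6 (Properties of roots).**

*(i) $Z$ is holomorphic, and $|Z(y,t)|\le e^{\|\operatorname{Im}y\|^2/(2t)}$ for $t>0$. None of the functions $Z(y,\cdot)$ and $Z(\cdot,t)$ vanishes identically.*

*(ii) Every irreducible component of $\{Z=0\}$ contains the graph of a root.*

*(iii) If $\tau$ is a root on $U'$, then $\nabla\tau\nabla\tau^\top$ and $\nabla^2\tau$ lie in the $\mathbb K(U')$-span of $\{A_t:t>0\}$. The tensor $\nabla\tau^{\otimes3}$ lies in the $\mathbb K(U')$-span of $\{\nabla^3u_t:t>0\}$.*

Part (iii) will make $\nabla\tau$ an eigenvector of $H$, in an algebraic sense. The corresponding eigenvalue may be constant or not, and each case needs its own lemma. The first uses the boundary condition on $h$. The second uses the heat equation.

**Lemma 7 (Constant eigenvalues).** *Let $h$ be a kernel, and suppose that $K=H-cI$ has constant rank on an open ball $B\subset\Omega$. If $y\in B$ and $v\in\mathbb R^n$ satisfy $K(y)v=0$ and $[\partial_vK(y),K(y)]=0$, then $\partial_vK(y)=0$.*

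**Lemma 8 (Straight eigenlines).** *Let $\Gamma\subset\mathbb R^n$ be a connected analytic hypersurface with unit normal $\nu$, and let $\mathcal I\subset(0,\infty)$ be an open interval. Suppose that for all $\sigma\in\Gamma$ and $t\in\mathcal I$:*

*(a) $\nu(\sigma)$ is an eigenvector of $A_t(\sigma+r\nu(\sigma))$ for every $r\in\mathbb R$;*

*(b) $r\mapsto u_t(\sigma+r\nu(\sigma))$ is not a polynomial of degree at most two.*

*Then the principal curvatures of $\Gamma$ are constant.*

**Lemma 9 (Radial functions).** *Let $n\ge2$.*

*(i) Let $w$ be $C^2$ on $\mathbb R^n$, or analytic on an open convex set containing $0$. If $\nabla^2w(y)y\parallel y$ everywhere, then $w(y)-\langle\nabla w(0),y\rangle$ depends only on $\|y\|$.*

*(ii) If $h$ is a kernel and $H(y)y\parallel y$ on $\Omega$, then $0\in\Omega$.*

These lemmas confine every root to a single block, which in turn forces the prior to factor. The proofs are in Appendices B.6 and B.7.

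**Proposition 10 (Localization of roots).** *Suppose $\mathcal N(\mu,h)=(0,\infty)$. For every root $\tau$ there is a block $V_j$ such that $\nabla\tau$ takes values in $V_j\otimes\mathbb C$. If this block is irreducible and $\dim V_j\ge2$, there is $a\in V_j$ such that $v=y_j-a$ satisfies $H(y)v\parallel v$ on $\Omega$ and $A_t(y)v\parallel v$ on $\mathbb R^n$ for all $t>0$.*

**Proposition 11 (Factorization of the prior).** *If $\mathcal N(\mu,h)=(0,\infty)$, then $\mu=\mu_1\otimes\dots\otimes\mu_M$ along the blocks of $h$.*

We can now state the main result, whose proof is completed in Appendix B.8.

**Theorem 12 (Classification).** *For every prior $\mu$ and every kernel $h$, the following are equivalent:*

*(i) $\mathcal N(\mu,h)$ has an accumulation point in $(0,\infty)$;*

*(ii) $\mathcal N(\mu,h)=(0,\infty)$;*

*(iii) $(\mu,h)$ splits.*

*In particular, let $\mu(\Omega)=1$. If the pair splits, the Gaussian denoiser is $h$-proximal at every noise level. Otherwise it is $h$-proximal only on a discrete, possibly empty, set of noise levels.*

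If $\mu$ is not a product, a splitting has a single block. This gives the following consequence.

**Corollary 13 (Uniqueness of the Euclidean geometry).** *Let $n\ge2$. Suppose that $\mu$ is not spherically symmetric about any point and is not a product along any nontrivial orthogonal decomposition. Then $\mathcal N(\mu,h)$ is discrete unless $h$ is $\frac c2\|\cdot\|^2$ plus an affine function.*

**Remark 14.** Exceptional noise levels do occur. For any $\mu$ and $t_0$, formula (4) shows that $h=\|\cdot\|^2+t_0u_{t_0}$ is a kernel with $t_0\in\mathcal N(\mu,h)$.

Condition (ii) of Definition 1 cannot be dropped. On symmetric $3\times3$ matrices, restrict $h(Y)=\frac12\|Y\|_F^2+\lambda_{\max}(Y)$ to a small ball on which the eigenvalues are simple. At a diagonal matrix, sign symmetry shows that the Hessian of a function invariant under orthogonal conjugation preserves the diagonal subspace and each line $\mathbb R(e_ie_j^\top+e_je_i^\top)$. The Hessian of $h$ is the identity on the diagonal subspace. It therefore commutes with $A_t$ for every conjugation-invariant prior and every $t$.

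## 4 Plug-and-Play iBPDCA without the Proximal Property

We now show that the proximal property cannot be bypassed by a different convergence proof. In this section $h$ is strongly convex, as in Chow et al. (2024), so that $\Omega^*=\mathbb R^n$.

Fix $\lambda>0$. Call $(f_1,f_2)$ *admissible* if $f_1$ is convex and $C^1$ on $\Omega$, the function $Lh-f_1$ is convex there for some $L<1/\lambda$, and $f_2:\mathbb R^n\to\mathbb R$ is convex. We start (2) with $x^{-1}=x^0$ and permit any $\beta_k\in[0,1)$ for which
$$y^k\in\Omega,\qquad D_h(x^k,y^k)\le D_h(x^{k-1},x^k).\tag{7}$$
This includes every choice accepted by the line search of Chow et al.

### 4.1 Construction of Cycles

**Lemma 15 (Cycle lemma).** *If a map $T$ is not cyclically monotone, there are $N\ge2$ points $z_1,\dots,z_N$ in its domain and affine functions $\ell_j(x)=\langle z_j,x\rangle+c_j$ such that, with indices modulo $N$,*
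$$\ell_{i+1}(T(z_i))>\ell_j(T(z_i))\qquad\text{for all }j\ne i+1.\tag{8}$$

*Proof.* Take finitely many points that violate cyclic monotonicity. Give the edge $i\to j$ the weight $w_{ij}=\langle T(z_i),z_j-z_i\rangle$, and let $\bar w>0$ be the largest mean weight of a cycle. No cycle has positive weight for $w-\bar w$. Hence the largest $(w-\bar w)$-weight $c_i$ of a walk starting at $i$ is finite, and
$$w_{ij}+c_j\le\bar w+c_i.$$
Call an edge tight if equality holds. Every edge of a cycle of mean $\bar w$ is tight, and no loop is tight.

Keep only the points of a shortest tight cycle, numbered in order. Any other tight edge between them would produce a shorter tight cycle. Since $\ell_j(T(z_i))=\langle T(z_i),z_i\rangle+w_{ij}+c_j$, inequality (8) follows. ∎

By (8), the points $T(z_i)$ are distinct. The function
$$\psi_\varepsilon(x)=\varepsilon\log\sum_je^{\ell_j(x)/\varepsilon}\tag{9}$$
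is convex, analytic and Lipschitz. As $\varepsilon\downarrow0$, its gradient converges to $z_{i+1}$ uniformly on a neighborhood of $T(z_i)$.

### 4.2 Necessity of the Proximal Property

Part (i) below is the standard descent estimate (Takahashi et al., 2022; Hurault et al., 2023). Part (ii) is its converse.

**Theorem 16 (Descent or cycling).** *Let $h$ be a strongly convex kernel and $\mathcal D$ a denoiser.*

*(i) Suppose $\mathcal D$ is $h$-proximal. For every admissible pair, every sequence (2) with $\beta_k=0$ that stays in a compact subset of $\Omega$ satisfies $\sum_k\|x^{k+1}-x^k\|^2<\infty$.*

*(ii) Suppose $\mathcal D$ is not $h$-proximal. Then there are an admissible analytic pair with $f_1-f_2$ coercive, and $N\ge2$ disjoint closed balls $B_1,\dots,B_N\subset\Omega$, with the following property. Every sequence (2) that starts in $B_1$ and obeys (7) visits these balls in cyclic order forever. The same holds for every denoiser sufficiently close to $\mathcal D$ on a suitable compact set.*

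*Proof.* (i) For $k\ge1$, comparing the minimizer $x^{k+1}$ with $x^k$ gives
$$\phi(x^{k+1})+D_h(x^{k+1},x^k)+\lambda\langle\nabla f_1(x^k)-\xi^k,x^{k+1}-x^k\rangle\le\phi(x^k).$$
By admissibility, $\phi+\lambda(f_1-f_2)$ decreases by at least $(1-\lambda L)D_h(x^{k+1},x^k)$. It is bounded below on compact subsets of $\Omega$, because $\phi+h$ has an affine minorant. Summation and strong convexity give the claim.

(ii) By Lemma 3, we may apply Lemma 15 to $T=\mathcal D\circ\nabla h^*$. Choose disjoint closed balls $B_i\subset\Omega$ centered at $T(z_i)$ on which $\nabla\psi_\varepsilon\to z_{i+1}$ uniformly. Set
$$\lambda f_1=(1-\varepsilon)h,\qquad\lambda f_2=\psi_\varepsilon.$$
This pair is admissible and analytic, and its difference is coercive. The iteration becomes
$$x^{k+1}=T\big(\varepsilon\nabla h(y^k)+\nabla\psi_\varepsilon(x^k)\big).\tag{10}$$
Suppose $x^{k-1},x^k\in\bigcup_iB_i$. For a fixed small $r>0$ and every unit vector $e$,
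$$0\le D_h(x^k+re,y^k)=D_h(x^k,y^k)+h(x^k+re)-h(x^k)-r\langle\nabla h(y^k),e\rangle.$$
Together with (7), this bounds $\|\nabla h(y^k)\|$ independently of $\varepsilon$ and $\beta_k$.

For small $\varepsilon$, continuity of $T$ now shows that $x^k\in B_i$ places $x^{k+1}$ in the ball concentric with $B_{i+1}$ of half its radius. Induction proves the cycling. The arguments of $T$ in (10) stay in a fixed bounded set, so the remaining half of the radius absorbs a small perturbation of $\mathcal D$. ∎

**Corollary 17 (Non-split pairs).** *Let $h$ be strongly convex, let $\mu(\Omega)=1$, and suppose that $(\mu,h)$ does not split. For all $t$ outside a discrete set, the conclusion of Theorem 16(ii) holds for $\mathcal D_t$. For the same $t$,*
$$\inf_{\mathcal D\ h\text{-proximal}}\ \int_\Omega\|\mathcal D-\mathcal D_t\|^2p_t\,dy>0.$$

*Proof.* By Theorem 12, $\mathcal D_t$ is not $h$-proximal for these $t$, so Theorem 16(ii) applies. If the infimum were zero, a sequence of $h$-proximal denoisers would converge to $\mathcal D_t$ almost everywhere. The cyclic inequalities of Lemma 3 would pass to the limit on a dense set, and then hold everywhere by continuity. This is a contradiction. ∎

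Better training therefore does not remove the obstruction. Every sufficiently accurate approximation of $\mathcal D_t$ inherits it, whatever its architecture.

## 5 Applications

### 5.1 Application to Gradient Step Denoisers

For the most common kernels, one noise level suffices and the denoiser need not be a posterior mean.

**Proposition 18 (Standard kernels).** *Let $n\ge2$, and let $\mathcal D=I-\nabla g_\gamma$ be $h$-proximal, with $g_\gamma\in C^2(\Omega)$.*

*(i) If $h=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$, then $\mathcal D(y)=\chi(\|y\|)y+b$ for a scalar function $\chi$ and a fixed vector $b$.*

*(ii) If $h=\sum_ih_i(y_i)$ and no $h_i$ is quadratic, then the $i$th coordinate of $\mathcal D(y)$ depends only on $y_i$.*

*Proof.* Lemma 3 gives $[\nabla^2g_\gamma,H]=0$. In (i), $H=(1+\|y\|^2)I+2yy^\top$. Hence $\nabla^2g_\gamma(y)y\parallel y$, and Lemma 9(i) applies. In (ii), $(h_i''(y_i)-h_j''(y_j))\,\partial_i\partial_jg_\gamma=0$. For $i\neq j$, the first factor is nonzero on a dense set. ∎

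The Jacobian of the field $H\mathcal D$ is $\partial_{\mathcal D}H+HJ_{\mathcal D}$, and its first term is symmetric. For the quartic kernel, the potential postulated in Section 4.1 of Chow et al. (2024) therefore exists only for denoisers of the form in (i).

For example, take a Wiener filter $\mathcal D=\operatorname{diag}(w_1,\dots,w_n)$ with $0<w_i<1$ not all equal. It is an exact Gaussian denoiser, and $\nabla g_\gamma$ is a contraction, as that paper requires. By Proposition 18 and Theorem 16, it makes (2) cycle on an admissible data term. The Euclidean analysis for Rician noise is not affected.

### 5.2 Application to Phase Retrieval

Theorem 16 fixes the denoiser and constructs the data term. We can also fix the phase retrieval instance and construct the prior.

**Theorem 19 (Cycling in phase retrieval).** *Consider (3) with $\mathcal K\ne0$ and $m<n(n+1)/6$. Let $\lambda$ be any step size for which $(f_1,f_2)$ is admissible. Then there are a finitely supported prior, a noise level $t$, a number $\bar\beta>0$, and $N\ge2$ disjoint closed balls with the following property. Every sequence (2) with $\mathcal D=\mathcal D_t$ and $\beta_k\le\bar\beta$ that starts in one of the balls visits them in cyclic order forever.*

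*Proof.* We first show that $f_1-f_2$ is not radial. Its quartic part is a nonzero sum of $m$ forms, each depending on at most two real linear functions. The second derivatives of this sum span a space of dimension at most $3m$. Those of $\|x\|^4$ span all quadratic forms, a space of dimension $n(n+1)/2>3m$.

Let $w=h-\lambda(f_1-f_2)$, which is even and strongly convex, and put $G=\nabla h^*\circ\nabla w$. Suppose $G$ were cyclically monotone. Its Jacobian $H(G(x))^{-1}\nabla^2w(x)$ would be symmetric, so $\nabla^2w(x)G(x)\parallel G(x)$. The vector $z=\nabla w(x)$ is a positive multiple of $G(x)$, and hence $\nabla^2w^*(z)z\parallel z$ for all $z$. By Lemma 9(i) and evenness, $w^*$ would be radial. Then $w$ and $f_1-f_2$ would be radial too, a contradiction.

Apply Lemma 15 to $G$, and take
$$\mu\ \propto\ \sum_j\exp\Big(\frac{c_j+\|z_j\|^2/2}{t}\Big)\delta_{z_j}.$$
At noise level $t$, the posterior weights are proportional to $e^{\ell_j(y)/t}$. Thus $\mathcal D_t=\nabla\psi_t$, with $\psi_t$ as in (9).

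Choose closed balls $B_i'$ about $G(z_i)$ on which $\nabla\psi_t\to z_{i+1}$ uniformly. Choose disjoint closed balls $B_i$ about $z_i$ with $G(B_i)\subset\operatorname{int}B_i'$. For small $\bar\beta$, the input of the denoiser lies in $B_i'$ whenever $x^k\in B_i$ and $x^{k-1}\in\bigcup_jB_j$. For small $t$, we have $\mathcal D_t(B_i')\subset B_{i+1}$. The claim follows by induction. ∎

With four coded diffraction masks, $m=4n$, and the dimension condition reads $n\ge24$. Unlike in the Wiener example, we do not claim here that $I-\mathcal D_t$ is a contraction.

**Remark 20.** A Gaussian denoiser can still be combined with any kernel if it is not used as the Bregman proximal step. By (4), $\mathcal D_t$ is the gradient of the convex function $\frac12\|\cdot\|^2+tu_t$, which can be added to $f_2$. For $\alpha>0$, the update
$$x^{k+1}=\operatorname*{argmin}_x\Big\{\langle\nabla f_1(x^k)-\xi^k,x\rangle+\tfrac1\lambda D_h(x,x^k)+\tfrac\alpha2\|x-\mathcal D_t(x^k)\|^2\Big\}$$
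is an ordinary Bregman DC step for $f_1-f_2-\alpha tu_t$. This is the idea behind the gradient-based schemes of Hurault et al. (2022a, 2023).

## 6 Conclusions

Apart from isolated noise levels, Gaussian denoisers are Bregman proximal operators exactly for products of Euclidean, scalar, radial and white Gaussian blocks. For all other pairs with a strongly convex kernel, PnP-iBPDCA admits no convergence guarantee that covers all admissible data terms. Such a guarantee requires a denoiser adapted to the kernel, or a different place for the denoiser in the algorithm.

These are worst-case statements, and they are compatible with good behavior on particular data sets. It remains open to extend the classification to non-analytic kernels, and to decide whether the exceptional set of noise levels is always finite.

## Appendix A. Preliminaries from Analysis, Algebra and Geometry

**A.1 Entire functions** (Levin, 1996). In one variable, an entire quotient of entire functions of order at most two has order at most two. An entire function of order at most two with finitely many zeros has the form $Pe^Q$, where $P,Q$ are polynomials and $\deg Q\le2$.

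Consequently, let $G$ be entire and free of zeros on $\mathbb C^n$, and of order at most two on every complex line through $0$. Then $\log G$ is a polynomial of degree at most two, as one sees by expanding it into homogeneous parts.

**A.2 Analytic hypersurfaces** (Chirka, 1989). The zero set of a nonzero holomorphic function is a locally finite union of irreducible hypersurfaces, and its regular points are dense. These hypersurfaces, with multiplicities, form its divisor. Two irreducible hypersurfaces that share a nonempty open piece coincide. The quotient of two functions with the same divisor is holomorphic and free of zeros.

**A.3 Differential fields** (Kolchin, 1973, Chapter II). Consider fields of characteristic zero with $n$ commuting derivations. Any two extensions $\mathbb K_1,\mathbb K_2$ of such a field $\mathbb K$ embed in a common such field $\mathbb L$. The embeddings commute with the derivations and agree on $\mathbb K$. Indeed, a maximal differential ideal of $\mathbb K_1\otimes_{\mathbb K}\mathbb K_2$ is prime, and one takes the fraction field of the quotient.

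**A.4 Constant principal curvatures** (Segre, 1938; Cecil and Ryan, 2015, Chapter 3). A connected hypersurface of $\mathbb R^n$ with constant principal curvatures is an open subset of a hyperplane or of a set $\{y:\|P(y-a)\|=R\}$. Here $R>0$, $P$ is an orthogonal projection of rank at least two, and $a\in\operatorname{ran}P$.

## Appendix B. Deferred Proofs from Section 3

### B.1 Proof of Lemma 5 (Blocks of a kernel)

Let $\Omega_j$ be the projection of $\Omega$ to $V_j$. Since $H$ is block diagonal and the slices of $\Omega$ are convex, the $j$th component of $\nabla h$ depends only on $y_j$. It has a symmetric Jacobian on the convex set $\Omega_j$, so it equals $\nabla h_j$ for an analytic $h_j$ with positive definite Hessian. After adjusting a constant, $h=\sum_jh_j$ on $\Omega$.

If $\Omega\ne\prod_j\Omega_j$, then $\Omega$ has a boundary point inside this product. The gradient of $h$ is bounded near that point, contrary to Definition 1(ii). So $\Omega=\prod_j\Omega_j$. Fixing the other variables shows that each $h_j$, extended by closure, satisfies Definition 1(ii). ∎

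### B.2 Proof of Lemma 6 (Properties of roots)

(i) On compact sets of $(y,t)$, the integrand is bounded uniformly in $x$. Hence $Z$ is holomorphic. For $t>0$, the modulus of the integrand is at most $e^{\|\operatorname{Im}y\|^2/(2t)}$. Dominated convergence gives $Z(y,t)\to1$ as $t\to+\infty$, so $Z(y,\cdot)\not\equiv0$. Finally, $\int_{\mathbb R^n}Z(y,t)\,dy=(2\pi t)^{n/2}\ne0$ for $t\in\mathbb H$.

(ii) Take a regular point of the zero set on the given component. Near it, $Z$ is $F^\ell$ times a function without zeros, where $dF\ne0$. If $\partial_tF$ vanished on $\{F=0\}$, the zero set would contain a disc in the $t$ direction, contrary to (i). So the implicit function theorem gives (6) near some point of the component. By (i), $\tau$ is not constant.

(iii) By linear duality, it suffices to consider a $\mathbb K(U')$-linear functional $\Lambda$ that annihilates every $A_t$, $t>0$, and to show that it annihilates both matrices. We may clear its denominators. Then $Z^2\Lambda(\nabla_y^2\log Z)$ is holomorphic on $U'\times\mathbb H$ and vanishes for real $t$, hence identically. By (6),
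$$\nabla_y^2\log Z=-\ell\,\frac{\nabla\tau\nabla\tau^\top}{(t-\tau)^2}-\ell\,\frac{\nabla^2\tau}{t-\tau}+\nabla_y^2\log E.$$
For fixed $y$, both polar coefficients in $t$ must be annihilated by $\Lambda$. The same argument applies to $\nabla_y^3\log Z$, whose leading coefficient is $-2\ell\,\nabla\tau^{\otimes3}$. ∎

### B.3 Proof of Lemma 7 (Constant eigenvalues)

Put $F(x)=\nabla h(x)-cx$, whose Jacobian is $K$. By the constant rank theorem, $F$ is locally on $B$ a submersion onto a submanifold, whose tangent space at $F(x)$ is $\operatorname{ran}K(x)$. Hence $\ker K=(\operatorname{ran}K)^\perp$ is constant along each local fiber. The local fiber through $x$ is therefore open in the affine space $x+\ker K(x)$.

By analyticity, $F$ is constant on the intersection of this affine space with $\Omega$. So $\nabla h$ is bounded on bounded parts of the intersection. Definition 1(ii) then forces the whole affine space to lie in $\Omega$. Thus, for $x\in B$ and $e\in\ker K(x)$,
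$$F(x+e)=F(x),\qquad\ker K(x)\subset\ker K(x+e).\tag{11}$$

Extend $v$ to a smooth field $v(x)\in\ker K(x)$, and let $J$ be its Jacobian at $y$. Differentiating $F(x+rv(x))=F(x)$ at $x=y$ gives
$$K(y+rv)(I+rJ)=K(y)\qquad\text{for all }r\in\mathbb R.\tag{12}$$
The derivative at $r=0$ gives $\partial_vK(y)=-K(y)J$.

Suppose this symmetric matrix is nonzero. Since it commutes with $K(y)$, there is $e\ne0$ with $K(y)Je=\beta e$, $K(y)e=\kappa e$ and $\beta\ne0$. Here $\kappa\ne0$, because $e\in\operatorname{ran}K(y)$. For $r=-\kappa/\beta$, the vector $(I+rJ)e$ lies in $\ker K(y)$. By (11) and (12), $K(y)e=0$, a contradiction. ∎

### B.4 Proof of Lemma 8 (Straight eigenlines)

Evaluate $u_t$ and its derivatives at $y=\sigma+r\nu(\sigma)$. Write
$$\nabla u_t=\varphi\,\nu+w,\qquad w\perp\nu.$$
By (a), $\partial_r\nabla u_t=A_t\nu$ is parallel to $\nu$, so $w$ does not depend on $r$.

Let $S=d\nu$ be the shape operator. Moving $\sigma$ in a tangent direction $e$ moves $y$ in the direction $(I+rS)e$. By (a),
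$$\partial_e\varphi=\langle w,Se\rangle,\qquad A_t(I+rS)e=\varphi Se+Te,$$
where $Te$ is the tangential part of $\partial_ew$. Thus $\partial_e\varphi$ and $T$ do not depend on $r$. Taking traces, we write (5) as
$$2\,\partial_tu_t=\partial_r\varphi+\varphi\eta+\zeta+\varphi^2+\|w\|^2,\tag{13}$$
where $\eta=\operatorname{tr}[S(I+rS)^{-1}]$ and $\zeta=\operatorname{tr}[T(I+rS)^{-1}]$.

Suppose the eigenvalues of $S$ are not all constant. By analyticity of the characteristic polynomial, they are not all constant on any open subset of $\Gamma$. We can therefore choose an analytic arc $\sigma(s)$ along which the eigenvalues $k_l(s)$ are analytic and have three properties:

- any two are identical or nowhere equal;
- each is identically zero or nowhere zero;
- $k_1'$ is nowhere zero.

Primes denote $\partial_s$. In an analytic orthonormal eigenframe, $\zeta=\sum_lT_l(s,t)/(1+rk_l)$, and
$$\eta'=\sum_l\frac{k_l'}{(1+rk_l)^2}.$$
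The functions $\eta,\eta',\zeta'$ are rational in $r$, have only real poles, and are bounded at infinity. Moreover, $\eta'$ is independent of $t$, tends to zero at infinity, and has a pole at $-1/k_1(s)$.

Put $\omega(s,t)=\varphi'$, which does not depend on $r$. Then $u_t'-r\omega$ does not depend on $r$ either. Differentiating (13) in $s$ gives
$$\varphi\,(\eta'+2\omega)=2r\,\partial_t\omega-\omega\eta-\zeta'+C(s,t).\tag{14}$$
Since $\eta'+2\omega$ has a pole, it is not the zero function of $r$. So $\varphi$ is rational in $r$.

On the other hand, $\varphi$ is the logarithmic derivative of $r\mapsto Z(\sigma+r\nu,t)$. This entire function has order at most two and no real zeros. It has finitely many zeros because $\varphi$ is rational. By A.1 and (b), it has at least one zero, and $\varphi=cr+O(1)$ at infinity.

Changing $s$ only adds a constant to $\varphi$. Hence $c=c(t)$ and the poles of $\varphi$ do not depend on $s$. Choose one pole $r(t)\notin\mathbb R$ for each $t\in\mathcal I$. Examining (14) at this pole and at infinity gives
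$$\eta'(s,r(t))+2\omega(s,t)=0,\qquad\partial_t\omega(s,t)=c(t)\,\omega(s,t).\tag{15}$$

Fix two distinct nearby parameters $s_1,s_2$. By the second identity, the analytic functions $\omega(s_1,\cdot)$ and $\omega(s_2,\cdot)$ have zero Wronskian. So $b_1\omega(s_1,\cdot)+b_2\omega(s_2,\cdot)=0$ for some constants $(b_1,b_2)\ne0$. By the first identity, the rational function
$$b_1\eta'(s_1,\cdot)+b_2\eta'(s_2,\cdot)\tag{16}$$
vanishes at every $r(t)$.

There are infinitely many such points. Indeed, by Lemma 6(i), a fixed $r$ satisfies $Z(\sigma(s_1)+r\nu(\sigma(s_1)),t)=0$ for at most countably many $t$. Hence (16) vanishes identically. But for $s_2$ close to $s_1$, the point $-1/k_1(s_1)$ is a pole of $\eta'(s_1,\cdot)$ and not of $\eta'(s_2,\cdot)$, and symmetrically. This forces $b_1=b_2=0$, a contradiction. ∎

### B.5 Proof of Lemma 9 (Radial functions)

(i) For a unit vector $e$, the derivative of $r\mapsto\nabla w(re)$ is parallel to $e$. Hence $\nabla w(y)-\nabla w(0)\parallel y$. So $w-\langle\nabla w(0),\cdot\rangle$ is constant on every sphere about $0$ contained in the domain. In the analytic case, continuation along rays extends the conclusion to the whole domain.

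(ii) Suppose $0\notin\Omega$. For a unit vector $e$ whose ray meets $\Omega$, let $r_e=\inf\{r>0:re\in\Omega\}$. Then $r_ee\in\partial\Omega$. Along the ray,
$$\nabla h(re)=\varphi_e(r)e+w_e,$$
with $w_e$ constant and $\varphi_e$ increasing. By Definition 1(ii), $\varphi_e(r)\to-\infty$ as $r\downarrow r_e$.

Divide the inequality $\langle\nabla h(x)-\nabla h(re),x-re\rangle\ge0$ by $|\varphi_e(r)|$ and pass to the limit. This gives $\langle x,e\rangle\ge r_e$ for all $x\in\Omega$. For two distinct such directions $e,e'$, we obtain $r_{e'}\langle e,e'\rangle\ge r_e$ and $r_e\langle e,e'\rangle\ge r_{e'}$. Hence $r_e=r_{e'}=0$. Then, as $r\downarrow0$,
$$0\le\langle\nabla h(re)-\nabla h(re'),e-e'\rangle=(\varphi_e(r)+\varphi_{e'}(r))(1-\langle e,e'\rangle)+O(1)\to-\infty,$$
which is impossible. ∎

### B.6 Proof of Proposition 10 (Localization of roots)

We may assume $n\ge2$. The kernel need not extend to the ball $U'$ on which $\tau$ is defined. We therefore compare the two functions inside an abstract differential field.

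**Step 1: a common field.** Choose a real ball $B\subset\Omega$ on which the number of distinct eigenvalues of $H$ is constant. On it, $H=\sum_i\theta_i\Pi_i$, with analytic eigenvalues and eigenprojections. Shrink $B$ so that each $\theta_i$ is constant or has nowhere vanishing gradient.

Shrinking again, assume $B=U\cap\mathbb R^n$ for a complex ball $U$ to which $h$, $\theta_i$ and $\Pi_i$ extend holomorphically. For nonconstant $\theta_i$, assume the same of $\|\nabla\theta_i\|$ and its reciprocal.

By A.3, the fields $\mathbb K(U)$ and $\mathbb K(U')$ embed over $\mathbb K(\mathbb C^n)$ in a differential field $\mathbb L$. The embeddings are injective. An identity in $\mathbb L$ whose terms all come from one of the two fields is thus an identity between actual functions.

The matrix $H$ commutes with every $A_t$. By Lemma 6(iii), in $\mathbb L$ we have
$$[H,\nabla\tau\nabla\tau^\top]=0,\qquad[H,\nabla^2\tau]=0.\tag{17}$$
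Since $\nabla\tau\ne0$, the first identity gives $H\nabla\tau=\theta\nabla\tau$, where $\theta$ is one of the $\theta_i$. Let $\Pi$ be its eigenprojection.

**Step 2: $\theta$ is a constant $c$.** Put $K=H-cI$. By Lemma 7, the linear maps
$$v\mapsto(Kv,[\partial_vK,K])\qquad\text{and}\qquad v\mapsto(Kv,[\partial_vK,K],\partial_vK)$$
have equal rank at every point of $B$. Their ranks over $\mathbb K(U)$ are the maxima of these pointwise ranks, and rank is unchanged by a field extension. So the implication in Lemma 7 holds for all $v\in\mathbb L^n$.

Let $w\in\mathbb L$ satisfy $K\nabla w=0$. Differentiating, and using the symmetry of $\nabla^3h$, gives
$$\partial_{\nabla w}K=-K\nabla^2w.$$
Thus $K\nabla^2w$ is symmetric. So $K$ commutes with $\nabla^2w$, and hence with $\partial_{\nabla w}K$. It follows that $K\nabla^2w=0$, that is, $K\nabla\partial_iw=0$ for every $i$. By induction, $K\nabla\partial^\alpha\tau=0$ for every multi-index $\alpha$.

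Let $W\subset\mathbb C^n$ be the span of the values of $\nabla\tau$. Every $\nabla\partial^\alpha\tau$ takes values in $W$. By Taylor's formula, the values of these functions at the center of $U'$ span $W$. Each constant vector $e\in W$ is therefore a $\mathbb K(U')$-combination of them.

Hence $Ke=0$ in $\mathbb L$, so on $B$, and so on $\Omega$ by analyticity. This proves $W\subset W_c\otimes\mathbb C$. The root belongs to a Euclidean block.

**Step 3: $\theta$ is not constant.** Put $\nu=\nabla\theta/\|\nabla\theta\|$. Differentiating $H\nabla\tau=\theta\nabla\tau$ gives
$$\partial_{\nabla\tau}H+H\nabla^2\tau=\nabla\tau\nabla\theta^\top+\theta\nabla^2\tau.$$
By (17), the matrix $\nabla\tau\nabla\theta^\top$ is symmetric. Thus $\nabla\tau=\rho\nu$ for some nonzero $\rho\in\mathbb L$, and $H\nu=\theta\nu$ on $B$.

The eigenvalue $\theta$ is simple. To see this, differentiate $(H-\theta I)\Pi=0$ to get $\Pi(\partial_vH)\Pi=(\partial_v\theta)\Pi$ for every $v$. A real unit vector $e\in\operatorname{ran}\Pi$ orthogonal to $\nu$ would give
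$$\|\nabla\theta\|=e^\top(\partial_\nu H)e=e^\top(\partial_eH)\nu=0.$$
Hence $\Pi=\nu\nu^\top$, and $\nu$ is an eigenvector of every matrix commuting with $H$. This applies to $A_t$ and to $\nabla^2\tau$. Since
$$\nabla^2\tau\,\nu=(\partial_\nu\rho)\nu+\rho\,\partial_\nu\nu\qquad\text{and}\qquad\nu\cdot\nu=1,$$
we obtain $\partial_\nu\nu=0$. The integral curves of $\nu$ in $B$ are straight segments.

We have $(\nabla\tau\cdot\nu)^3=\rho^3\ne0$. By Lemma 6(iii), $\nabla^3u_t[\nu,\nu,\nu]$ is therefore nonzero at some $(y_0,t_0)\in B\times(0,\infty)$. Let $\Gamma$ be a small connected piece of the level set of $\theta$ through $y_0$, and let $\mathcal I$ be a small interval about $t_0$. Condition (b) of Lemma 8 holds. Condition (a) holds for small $r$, and hence for all $r$ by analyticity.

By Lemma 8 and A.4, $\Gamma$ lies in a hyperplane, a sphere or a round cylinder. Since $\nu$ is constant along the normals, near $y_0$ either $\nu$ is constant or
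$$\nu=\pm\frac{P(y-a)}{\|P(y-a)\|}.$$
Let $V=\mathbb R\nu$ in the first case and $V=\operatorname{ran}P$ in the second. The values of $\nu$ span $V$.

It remains to show that $V$ is a block. The eigenvalue $\theta$ is simple and $H$ is block diagonal, so near $y_0$ the vector $\nu$ lies in one block $V_j$. This block is irreducible because $\theta$ is not constant, and $V\subset V_j$.

In the first case, $V$ is clearly invariant under $H$ near $y_0$. In the second, differentiate $Hv=\theta v$ for $v=P(y-a)$:
$$\partial_vH+HP=v\nabla\theta^\top+\theta P.$$
Since $v\parallel\nabla\theta$, the matrix $HP$ is symmetric, so $V$ is again invariant. Invariance extends to $\Omega$ by analyticity, and minimality gives $V=V_j$.

Finally, $\nabla\tau=\rho\nu$ takes values in $V_j\otimes\mathbb C$. If $\dim V_j\ge2$, we are in the second case. The relations $Hv\parallel v$ and $A_tv\parallel v$ then extend from a neighborhood of $y_0$ by analyticity. ∎

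### B.7 Proof of Proposition 11 (Factorization of the prior)

By Lemma 6(ii) and Proposition 10, each irreducible component of $\{Z=0\}$ contains the graph of a function of a single block variable $y_l$. By A.2, the component is invariant under small translations in $V_l^\perp\otimes\mathbb C$, and hence under all of them.

Fix $j$ and write $y=(y',y'')$ according to $V_j\oplus V_j^\perp$. The divisor of $Z$ is a sum $\mathfrak D'+\mathfrak D''$. Here $\mathfrak D'$ is invariant under translations of $y''$, and $\mathfrak D''$ is invariant under translations of $y'$.

Fix $t_0>0$, and restrict $t$ to a disc about $t_0$ on which $Z(0,t)\ne0$. Then $\mathfrak D''$ does not meet $\{y''=0\}$, and $\mathfrak D'$ does not meet $\{y'=0\}$. As functions of $(y,t)$, the restrictions $Z(y',0,t)$ and $Z(0,y'',t)$ therefore have divisors $\mathfrak D'$ and $\mathfrak D''$. Consequently
$$G(y)=\frac{Z(y',y'',t_0)}{Z(y',0,t_0)\,Z(0,y'',t_0)}$$
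is entire and free of zeros. By Lemma 6(i) and A.1, $\log G$ is a polynomial of degree at most two. So for $l\ne j$, the off-diagonal block $C:V_l\to V_j$ of $A_{t_0}$ does not depend on $y$.

Write $H_j=\nabla^2h_j$. By Lemma 5, the commutation relation gives
$$H_j(y_j)\,C=C\,H_l(y_l)\qquad\text{for all }y_j\in\Omega_j,\ y_l\in\Omega_l.$$
Suppose $C\ne0$. Fix $y_l$, and choose an eigenvector $e$ of $H_l(y_l)$, with eigenvalue $c$, such that $Ce\ne0$. Then $Ce\in W_c\cap V_j$, so $V_j=W_c$. By symmetry, $V_l=W_{c'}$ for some $c'$. The relation now gives $c=c'$, contradicting $j\ne l$.

Thus $A_{t_0}$ is block diagonal, and $p_{t_0}$ is a product density. Dividing its characteristic function by that of $N(0,t_0I)$ shows that $\mu$ is a product. ∎

### B.8 Proof of Theorem 12 (Classification)

(i)⇔(ii). For fixed $y$, the commutator $[A_t(y),H(y)]$ is analytic in $t\in(0,\infty)$.

(iii)⇒(ii). Both matrices are block diagonal. On a block of type (E), (S) or (G), one of the two is scalar. On a block of type (R), both are combinations of $I$ and $(y_j-a)(y_j-a)^\top$.

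(ii)⇒(iii). By Lemma 5 and Proposition 11, both $h$ and $\mu$ decompose along the blocks of $h$, and $Z=\prod_jZ_j(y_j,t)$. Euclidean blocks have type (E), and one-dimensional blocks have type (S). Let $V_j$ be irreducible with $\dim V_j\ge2$.

Suppose first that $Z_j$ has no zeros. By A.1, $\mu_j*N(0,I)$ is Gaussian. Dividing characteristic functions gives $\mu_j=N(a,\Sigma)$ with $\Sigma\succeq0$. The matrix $(\Sigma+tI)^{-1}$ commutes with every $H_j(y_j)$, so its eigenspaces are invariant. Irreducibility makes $\Sigma$ scalar, and the block has type (G).

Suppose now that $Z_j$ has a zero. Its zero set is a union of components of $\{Z=0\}$, so it contains the graph of a root $\tau$. The zeros of $Z_j(y_j,\cdot)$ are isolated, so $\tau$ depends only on $y_j$. Proposition 10 provides a center $a\in V_j$, which we move to the origin.

By Lemma 9(ii) and then (i), $h_j$ is radial up to an affine function. By Lemma 9(i), the log-density of $\mu_j*N(0,tI)$ has the form
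$$R(\|y_j\|,t)+\langle b(t),y_j\rangle,$$
where $b(t)$ is its gradient at the origin. The odd part of (5) reads
$$\langle\partial_tb(t),y_j\rangle=\frac{\partial_rR(r,t)}r\,\langle b(t),y_j\rangle,\qquad r=\|y_j\|.$$
If $b(1)=0$, then $\mu_j*N(0,I)$ is spherically symmetric. So is $\mu_j$, and the block has type (R). If $b(1)\ne0$, taking $y_j$ parallel to $b(1)$ shows that $\partial_rR(r,1)/r$ is constant. Then $\mu_j*N(0,I)$ is Gaussian with scalar covariance, and the block has type (G). ∎

## References

A. H. Al-Shabili, X. Xu, I. Selesnick, and U. S. Kamilov. Bregman plug-and-play priors. *IEEE ICIP*, 2022.

F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat. *Synchronization and Linearity*. Wiley, 1992.

H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 42, 2017.

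A. L. Besse. *Einstein Manifolds*. Springer, 1987.

J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.*, 28, 2018.

T. E. Cecil and P. J. Ryan. *Geometry of Hypersurfaces*. Springer, 2015.

E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

T. C. Chow, C. Huang, Z. Wu, T. Zeng, and A. I. Aviles-Rivero. Inertial proximal difference-of-convex algorithm with convergent Bregman plug-and-play for nonconvex imaging. arXiv:2409.03262, 2024.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 41, 1936.

R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 59, 2011.

R. Gribonval and M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vis.*, 62, 2020.

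R. Gribonval and M. Nikolova. On Bayesian estimation and proximity operators. *Appl. Comput. Harmon. Anal.*, 50, 2021.

P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 81, 1959.

S. Hurault, A. Leclaire, and N. Papadakis. Gradient step denoiser for convergent plug-and-play. *ICLR*, 2022a.

S. Hurault, A. Leclaire, and N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022b.

S. Hurault, U. Kamilov, A. Leclaire, and N. Papadakis. Convergent Bregman plug-and-play image restoration for Poisson inverse problems. *NeurIPS*, 2023.

E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

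E. T. Reehorst and P. Schniter. Regularization by denoising: clarifications and new interpretations. *IEEE Trans. Comput. Imaging*, 5, 2019.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. Segre. Famiglie di ipersuperficie isoparametriche negli spazi euclidei ad un qualunque numero di dimensioni. *Rend. Accad. Naz. Lincei*, 27, 1938.

S. Takahashi, M. Fukuda, and M. Tanaka. New Bregman proximal type algorithms for solving DC optimization problems. *Comput. Optim. Appl.*, 83, 2022.

S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

X. Xu, Y. Sun, J. Liu, B. Wohlberg, and U. S. Kamilov. Provable convergence of plug-and-play priors with MMSE denoisers. *IEEE Signal Process. Lett.*, 27, 2020.
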